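# Amplification of carbon price shocks through the value chain: a sharp exponent for the noiseless mean-field game of defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how equilibrium prices react to the carbon price in the mean-field game of defaults of Grbac, Pavarana, Schmidt and Tankov. We consider open economies with CES technologies, power labor costs of exponent at most two, and no liquidation costs. In mean square, prices depend on the carbon price in a Lipschitz way. If the firms' costs carry no noise and carbon prices are Lipschitz in time, a change of size $\varepsilon$ moves prices by at most $C\varepsilon^{2/3}$ at every date.

Our main result is that this exponent cannot be improved. For each $\alpha\in(2/3,1)$ we construct a six-sector economy, with time-independent technologies, demand and firm costs and a linear carbon price, in which every small constant surcharge $\varepsilon$ moves prices and cumulative defaults by at least $\varepsilon^\alpha$. For noiseless economies, the best exponent in $L^p$, $2\le p\le\infty$, is $\frac23(1+\frac1p)$.

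With a single sector and constant costs, the response is at most linear. Under noise of size $\varsigma$, both uniform price bounds persist away from the ends of the horizon, up to an error $O(\varsigma^{1/3})$.

## 1. Introduction

A climate stress test takes a carbon price path and returns prices and default frequencies. The path is never known exactly, so one needs to know how an error in it affects the output. Grbac et al. (2025) propose an equilibrium model for such tests, in which firms buy inputs from one another, pay for their emissions and choose when to default. They show that an equilibrium exists and that its price system is unique. Their simulations suggest that a policy announced in advance is absorbed gradually.

In this paper, we ask how far uniqueness can be strengthened to quantitative stability. We work with the open CES economies of Assumption 2.1. For these, the response of prices is always Lipschitz in $L^2$ (Proposition 2.4). If costs are noiseless and the carbon price is Lipschitz in time, the response is also Hölder with exponent $2/3$ in the uniform norm (Theorem 3.2).

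The main result, Theorem 4.1, shows that no larger exponent holds for all noiseless economies. The example needs no irregularity in policy or demand. Its carbon price is linear, its perturbation is constant, and its production and demand functions do not depend on time. The amplification comes from the order in which firms choose to default.

The mechanism is as follows. Two sectors use two raw materials, in proportions $2:1$ and $1:2$, and their marginal firms take turns waiting out losses. During a wait, a firm is first exposed to the price of its minor input. It is then exposed, for a quarter of that time, to the price of its major input. To keep the firm indifferent, a price change in the first episode must be offset by an opposite change, twice as large, in the second. The second episode is also the first episode of the other sector's wait. After $k$ rounds, a shock $\varepsilon$ has grown to about $2^k\varepsilon$ on a window of length $4^{-k}$. The growth stops when these two quantities meet, at $\varepsilon^{2/3}$.

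The failure of Lipschitz dependence is proved for zero volatility, a limiting case of the original model. For Cox–Ingersoll–Ross (CIR) costs with small volatility $\sigma$ and slow mean reversion, we prove that the peak pass-through in the example can exceed $\sigma^{-1/7}$ while the mean-square pass-through stays bounded. We do not claim that it is infinite for fixed $\sigma>0$.

### 1.1. Structure of the paper

Section 2 presents the model and the mean-square estimate. Section 3 proves the upper bounds. Section 4 constructs the default cascade and proves the lower bound, and Section 5 concludes. Auxiliary results are proved in the appendices.

### 1.2. Related literature

The closest work is Grbac et al. (2025), from which we take the model, the CES profit formula and the minimax approach to existence. It builds on the linear programming approach of Bouveret et al. (2020) and Dumitrescu et al. (2021), applied to electricity markets by Aïd et al. (2021). It gives no modulus of continuity with respect to the carbon price.

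Graber and Laurel (2021) study parameter sensitivity in mean-field games of production. For stopping games, Dianetti et al. (2026) obtain a best response that is Lipschitz in $L^2$ after entropy regularization, with a constant that diverges as the regularization vanishes. Our mean-square estimate concerns prices and needs no regularization. It adapts the monotonicity argument of Lasry and Lions (2007).

Default cascades appear in Nadtochiy and Shkolnikov (2018), through interacting hitting times, and in the two-period production network of Como et al. (2026). In our cascade, every default is optimally timed and fully anticipated.

The passage from $L^2$ stability and Lipschitz regularity in time to the exponent $2/3$ comes from state-constrained optimal control (Hager, 1979; Dontchev and Hager, 1998). Our lower bound is in the spirit of the example of Meyers (1963), in which discontinuous coefficients of high contrast limit the integrability of the gradient in an elliptic equation. Here the discontinuities have to be generated by the equilibrium itself. We know of no earlier example of this kind in a model of competitive exit.

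## 2. The market model and mean-square stability

In this section, we fix the class of economies and state the estimates that hold for arbitrary cost dynamics. Proofs are in Appendix A.

### 2.1. Firms and demand

There are $N$ sectors, a horizon $T$ and a discount rate $r\ge0$. We write $\mathbf P$ for the vector of goods prices and $P_E$ for the carbon price.

**Assumption 2.1 (Standing assumptions).**

1. Sector $i$ has a CES technology with constant returns to scale, substitution parameter $\rho_i>0$, and positive shares of labor and emissions.
2. Its labor cost is $W_i(L)=L^{\eta_i}/\eta_i$ with $1<\eta_i\le2$. Its coupon is $\kappa_i>0$ and its liquidation cost is zero.
3. The net demand $D_i(t,P)$ is $C^1$ on $[0,T]\times(0,\infty)$, with $\partial_PD_i<0$. Uniformly in $t$, it tends to $+\infty$ as $P\to0$ and to $-\infty$ as $P\to\infty$.
4. Carbon prices are measurable and take values in a fixed compact subinterval of $(0,\infty)$.

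Put $\beta_i=\rho_i/(1+\rho_i)$. By Proposition 2.8 of Grbac et al. (2025), the profit per unit of labor before labor costs, which we call the *margin*, is

$$
y_i=\widetilde\Pi_i(\mathbf P,P_E)=\Big(b_iP_i^{\beta_i}-\sum_jb_{ij}P_j^{\beta_i}-e_iP_E^{\beta_i}\Big)_+^{1/\beta_i}. \tag{1}
$$

In terms of their productivity and share parameters,

$$
b_i=(A_i\alpha_{iL}^{-1/\rho_i})^{\beta_i},\qquad b_{ij}=(\alpha_{ij}/\alpha_{iL})^{1-\beta_i},\qquad e_i=(\alpha_{iE}/\alpha_{iL})^{1-\beta_i}.
$$

Every choice of $b_i,e_i>0$ and $b_{ij}\ge0$ arises in this way.

A firm with idiosyncratic cost $x\ge0$ employs $L_i(y_i-x)=(y_i-x)_+^{1/(\eta_i-1)}$ units of labor and earns $\overline\Pi_i=W_i^*(y_i-x)$. This profit is convex in $(\mathbf P,P_E)$. The firm's net supply of goods is $\mathbf s_i=\nabla_{\mathbf P}\overline\Pi_i$, and its emissions are $-\partial_{P_E}\overline\Pi_i$. If $m^i$ is the cost distribution of the surviving firms of sector $i$, excess supply is

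$$
\Phi(\mathbf P)=\sum_i\int\mathbf s_i(\mathbf P,P_E,x)\,m^i(dx)-\mathbf D(t,\mathbf P).
$$

**Lemma 2.2 (Static market).** *Fix a bound on the masses of the $m^i$. Then $\Phi$ has exactly one zero, which lies in a fixed box $\mathcal K=[\underline P,\overline P]^N\subset(0,\infty)^N$. On $\mathcal K$, the following hold with constants $C,\lambda>0$ independent of $t$, $P_E$ and the $m^i$.*

1. *The functions $\overline\Pi_i$ and $\mathbf s_i$ are bounded and Lipschitz in $(\mathbf P,P_E,x)$. Moreover,*
$$
\mathbf P\cdot\nabla_{\mathbf P}\widetilde\Pi_i\ge y_i,\qquad \mathbf P\cdot\mathbf s_i\ge\overline\Pi_i,\qquad |\mathbf s_i|\le C\,\mathbf P\cdot\mathbf s_i.
$$
2. *$(\Phi(\mathbf P)-\Phi(\hat{\mathbf P}))\cdot(\mathbf P-\hat{\mathbf P})\ge\lambda|\mathbf P-\hat{\mathbf P}|^2$.*
3. *Total emissions in two cleared markets at the same date differ by at most $C(|\mathbf P-\hat{\mathbf P}|+|P_E-\hat P_E|)$, whatever the two populations of firms.*

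### 2.2. Equilibrium

Sector $i$ initially has mass $n_i$. The cost $X^i$ of a typical firm is a continuous nonnegative process, adapted to a filtration satisfying the usual conditions. A randomized stopping time may also use an independent uniform variable.

**Definition 2.3 (Equilibrium).** An equilibrium consists of a measurable positive price path $\mathbf P$ and randomized stopping times $\tau_i\le T$ such that:

- each $\tau_i$ maximizes $\mathbb E\int_0^{\tau_i}e^{-rt}\{\overline\Pi_i(\mathbf P(t),P_E(t),X^i_t)-\kappa_i\}\,dt$;
- for every $t<T$, $\mathbf P(t)$ clears the market for $m^i_t(dx)=n_i\mathbb P(X^i_t\in dx,\ \tau_i>t)$.

The associated occupation and exit measures form a linear programming Nash equilibrium whenever the linear program and the stopping problem have the same value; see Dumitrescu et al. (2021). Our proofs use only Definition 2.3.

We say that two families of cost processes on the same filtered space are *within $\varsigma$* of each other if $\mathbb E|X^i_t-\hat X^i_t|\le\varsigma$ for all $i$ and $t$. Norms $\|\cdot\|_p$ are taken over time.

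**Proposition 2.4 (Existence and mean-square stability).** *An equilibrium exists. If two economies differ only in their carbon prices and in cost processes that are within $\varsigma$, their equilibrium prices satisfy*

$$
\|\mathbf P-\hat{\mathbf P}\|_2^2\le C\big(\|P_E-\hat P_E\|_2^2+T\varsigma\big).
$$

*The constant depends only on the constants of Lemma 2.2, on $N$, and on upper bounds for the masses and for $rT$. In particular, the equilibrium price is unique.*

## 3. Upper bounds on carbon cost pass-through

If firms could not exit, Lemma 2.2 would give $|\mathbf P(t)-\hat{\mathbf P}(t)|\le C|P_E(t)-\hat P_E(t)|$ at every date. In this section, we bound the additional effect of defaults.

**Definition 3.1 (Noiseless costs).** Costs are *noiseless* if their paths are known at time $0$ and are Lipschitz with a common constant.

This covers zero volatility with bounded drift and any initial distribution. With noiseless costs, a stopping time is optimal exactly when it almost surely maximizes the payoff path by path.

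**Theorem 3.2.** *Suppose that costs are noiseless and that $P_E$ and $\hat P_E$ are Lipschitz. Then:*

1. *Equilibrium prices are Lipschitz on $[0,T)$.*
2. *For $2\le p\le\infty$,*
$$
\|\mathbf P-\hat{\mathbf P}\|_p\le C\,\|P_E-\hat P_E\|_2^{\frac23(1+\frac1p)}.
$$
3. *Replacing the costs by any processes within $\varsigma<(T/2)^3$ changes the equilibrium price by at most $C\varsigma^{1/3}$ on $I_\varsigma=[\varsigma^{1/3},T-\varsigma^{1/3}]$.*

*The constants depend on the carbon prices and the noiseless costs only through their Lipschitz constants.*

*Proof.* *Step 1: Price increments and lost supply.* This step applies to arbitrary costs. For $s<t$, let $\Delta$ denote increments from $s$ to $t$, and put

$$
d=t-s+\max_i\mathbb E|X^i_t-X^i_s|,\qquad
\ell_i(s,t)=n_i\mathbb E\big[\mathbf 1_{s<\tau_i\le t}\,L_i(y_i(s)-X^i_s)\big].
$$

Let $\mathbf a_i=\nabla_{\mathbf P}\widetilde\Pi_i(\mathbf P(s),P_E(s))$ and $V(s,t)=\sum_i\ell_i|\mathbf a_i|$. By Lemma 2.2(1), $V$ is comparable to $|\sum_i\ell_i\mathbf a_i|$.

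Excess supply at date $t$ vanishes at $\mathbf P(t)$ and equals $-\sum_i\ell_i\mathbf a_i+O(d)$ at $\mathbf P(s)$. It is Lipschitz and strongly monotone, so

$$
|\Delta\mathbf P|\le C(V+d),\qquad V\le C(|\Delta\mathbf P|+d). \tag{2}
$$

Convexity gives $\mathbf a_i\cdot\Delta\mathbf P\le\Delta y_i+Cd$. Strong monotonicity therefore also yields

$$
\lambda|\Delta\mathbf P|^2\le\sum_i\ell_i\,(\Delta y_i+Cd)+Cd\,|\Delta\mathbf P|. \tag{3}
$$

*Step 2: Continuity.* Now let costs be noiseless, so that $d\le C(t-s)$. Put $z_i(t)=n_i\mathbb P(\tau_i\le t)$ and $Z(t)=t+\sum_iz_i(t)$. By (2), $|\Delta\mathbf P|\le C\Delta Z$. Hence $\mathbf P$ is right-continuous with left limits.

Define $\theta_i>0$ by $W_i^*(\theta_i)=\kappa_i$. A firm for which $t\in(0,T)$ is an optimal exit date satisfies

$$
y_i(t-)\ge X^i_t+\theta_i\ge y_i(t). \tag{4}
$$

Let $s\uparrow t$ in (3). Only sectors losing positive mass at $t$ contribute, and by (4) their contributions are nonpositive. Thus $\mathbf P$ is continuous.

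By (2), $V(s,t)\to0$ as $s\uparrow t$. Firms exiting at $t$ employ at least $L_i(\theta_i)>0$, and $|\mathbf a_i|\ge y_i(s)/C$. It follows that no positive mass exits at $t$, so $Z$ is continuous on $[0,T)$.

*Step 3: The Lipschitz bound.* At an interior optimal exit date $s$ we have $y_i(s)=X^i_s+\theta_i$. There are also dates $t\downarrow s$ with $y_i(t)\le X^i_t+\theta_i$, since otherwise the firm would gain by waiting. Along these dates, $\Delta y_i\le C(t-s)$.

Regard $t$, $\mathbf P$, $y_i$ and $z_i$ as Lipschitz functions of $Z$, and denote their derivatives by primes. For almost every value of $Z$ and every $i$, either $z_i'=0$, or both $y_i\ge\theta_i$ and $y_i'\le Ct'$. In the first case $\ell_i=o(\Delta Z)$. In the second, $\ell_i\le CV\le C(|\Delta\mathbf P|+\Delta t)$. Dividing (3) by $(\Delta Z)^2$ and passing to the limit gives

$$
\lambda|\mathbf P'|^2\le C(|\mathbf P'|+t')\,t'.
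$$

Thus $|\mathbf P'|\le Ct'$, which proves assertion 1.

*Step 4: Interpolation.* The function $f=\mathbf P-\hat{\mathbf P}$ is bounded and Lipschitz. Hence $|f|\ge\|f\|_\infty/2$ on an interval of length at least $\|f\|_\infty/C$, and

$$
\|f\|_\infty^{1+1/p}\le C\|f\|_p. \tag{5}
$$

Use (5) with $p=2$, the inequality $\|f\|_p\le\|f\|_2^{2/p}\|f\|_\infty^{1-2/p}$, and Proposition 2.4. This proves assertion 2.

*Step 5: Noise.* Let $\check{\mathbf P}$ be the price under the perturbed costs, let $a=\varsigma^{1/3}$, and fix $t\in I_\varsigma$. Proposition 2.4 gives $\|\check{\mathbf P}-\mathbf P\|_2^2\le Ca^3$. So there are $s\in(t-a,t)$ and $s'\in(t,t+a)$ at which $|\check{\mathbf P}-\mathbf P|\le Ca$. By assertion 1, $|\check{\mathbf P}(s')-\check{\mathbf P}(s)|\le Ca$.

Apply both inequalities of (2) to the perturbed economy. Since $V(s,t)\le V(s,s')$, they give $|\check{\mathbf P}(t)-\check{\mathbf P}(s)|\le Ca$. Assertion 3 follows. ∎

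For constant costs, any loss in the exponent requires more than one sector. The next two results are proved in Appendix B.

**Lemma 3.3 (Order of exit).** *If costs are constant in time, a firm never exits later than a firm of the same sector with strictly lower cost. Hence the survivor measures of a sector in two equilibria with the same initial distribution differ by a measure of one sign.*

**Proposition 3.4 (One sector).** *If $N=1$ and costs are constant in time, then $\|P-\hat P\|_\infty\le C\|P_E-\hat P_E\|_\infty$.*

## 4. A default cascade with nearly maximal pass-through

We now show that the exponents in Theorem 3.2(2) are optimal. Write $\mathbf M(t)$ for the vector of surviving masses.

**Theorem 4.1.** *Fix $\alpha\in(2/3,1)$, $r\ge0$ and $\rho_1,\dots,\rho_6>0$. There are $T,c_0>0$ and a six-sector economy with these parameters, quadratic labor costs, net demands $D_j(P)=a_jP^{-1}-\bar a_jP^2$, and firm costs that are constant in time and take countably many values, with the following properties.*

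*Let $(\mathbf P^\varepsilon,\mathbf M^\varepsilon)$ come from an equilibrium for $P_E(t)=c_0+t+\varepsilon$. For all sufficiently small $\varepsilon>0$ and all $p\in[2,\infty]$,*

$$
\|\mathbf P^\varepsilon-\mathbf P^0\|_p\ge\varepsilon^{\alpha(1+1/p)},\qquad
\|\mathbf M^\varepsilon-\mathbf M^0\|_\infty\ge\varepsilon^\alpha .
$$

*If the costs are replaced by any processes within $\varsigma<(T/2)^3$, the corresponding prices satisfy, for the same $\varepsilon$,*

$$
\varepsilon^\alpha-C\varsigma^{1/3}\le\sup_{I_\varsigma}|\mathbf P^\varepsilon-\mathbf P^0|\le C(\varepsilon^{2/3}+\varsigma^{1/3}). \tag{6}
$$

The construction uses a small accuracy $\delta$, chosen first, and a small time scale $h$, chosen afterwards. In the rest of this section, $C_0$ and the constants in $O(\delta)$ are absolute. Unless stated otherwise, other constants may depend on $\alpha$, $\delta$, $r$ and the $\rho_i$, but not on $h$, $\varepsilon$ or the stage index $k$.

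### 4.1. The economy

Sectors 1 and 2 produce raw materials, which sectors 3–6 buy. The vectors $v_i=(b_{i1},b_{i2})$ and the emission coefficients in (1) are

$$
v_3=(1,0),\quad v_4=(0,1),\quad v_5=(2,1),\quad v_6=(1,2),\qquad (e_i)=(1,1,3,3,7,7).
$$

All other $b_{ij}$ vanish, and $b_i=1+\sum_jb_{ij}+e_i$. When all prices, including $P_E$, equal $2$, we have

$$
y_i=2,\qquad \partial_{P_E}y_i=-e_i,\qquad \mathsf B_{ij}:=\partial_{P_j}y_i=b_i\mathbf 1_{i=j}-b_{ij}.
$$

The matrix $\mathsf B$ is triangular and invertible. We take $\eta_i=2$ and $\kappa_i=1/2$, so a firm breaks even when $y_i-x=1$.

It is convenient to start the clock at a date $t_0<0$ and to let $P_E(t)=2+t$. Let $Q_i=\int x\,m^i(dx)$, and call $\xi=(t,\mathbf M,\mathbf Q)$ the *state*. When all surviving firms produce, market clearing reads

$$
\mathsf B^\top(M_iy_i-Q_i)_{i}=\mathbf D(\mathbf P), \tag{7}
$$

with $\mathsf B$ and $y$ evaluated at current prices.

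Let $\xi^\circ$ be the state $t=0$, $M_i=1$, $Q_i=1/2$. Let $d_j$ be the $j$th component of the left side of (7) at $\xi^\circ$ when all prices equal $2$. For large $\Lambda$, put $\Lambda_1=\Lambda_2=\Lambda$ and $\Lambda_j=\Lambda^2$ for $j\ge3$, and set

$$
a_j=\tfrac43(\Lambda_j+d_j)>0,\qquad \bar a_j=\tfrac1{12}(2\Lambda_j-d_j)>0.
$$

Then $D_j(2)=d_j$ and $D_j'(2)=-\Lambda_j$.

By the implicit function theorem, prices and margins are smooth functions of $\xi$ near $\xi^\circ$. Let $\mathsf H$ be the price Jacobian of excess supply. Differentiating (7), with the populations of sectors 1 and 2 fixed, gives

$$
dy_i=-g_i(\xi)\,dt-\sum_{j=3}^6\mathsf A_{ij}(\xi)\,\frac{y_j\,dM_j-dQ_j}{\Lambda},
\qquad \mathsf A=\Lambda\mathsf B\mathsf H^{-1}\mathsf B^\top. \tag{8}
$$

At $\xi^\circ$ we have $\mathsf H=\operatorname{diag}(\Lambda_j)+O(1)$ as $\Lambda\to\infty$. Hence $\mathsf A_{ij}\to v_i\cdot v_j$ and $g_i\to e_i$ for $i,j\ge3$. We fix $\Lambda$, and then a closed ball $\mathcal U$ around $\xi^\circ$, so that on $\mathcal U$

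$$
|\mathsf A_{ij}-v_i\cdot v_j|\le\delta,\qquad |g_i-e_i|\le\delta\qquad(i,j\ge3). \tag{9}
$$

### 4.2. The baseline equilibrium

In a *phase*, the break-even firms of a set $\mathcal S$ of sectors exit at the rates $\Lambda\nu_i$ that keep their own margins constant. For $i\in\mathcal S$, the state therefore follows the smooth system

$$
\dot M_i=-\Lambda\nu_i,\qquad \dot Q_i=-\Lambda\nu_i(y_i-1),\qquad \mathsf A_{\mathcal{SS}}\nu_{\mathcal S}=g_{\mathcal S}.
$$

We set $\nu_i=0$ for the other sectors. By (8), $\dot y=-g+\mathsf A\nu$.

Phases are grouped into *stages*. In stage $k$, the labels $(a,b,\mathsf o,\mathsf n)$ stand for $(3,4,5,6)$ if $k$ is odd and for $(4,3,6,5)$ if $k$ is even. Sector $\mathsf o$ is finishing an old wait, and sector $\mathsf n$ is starting a new one. If the input of sector $a$ is listed first, then

$$
v_a=(1,0),\quad v_b=(0,1),\quad v_{\mathsf o}=(2,1),\quad v_{\mathsf n}=(1,2).
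$$

By (9), the rates and slopes are as follows. The nonzero entries are accurate to $O(\delta)$.

| Phase | $\mathcal S$ | $\nu_{\mathcal S}$ | $\dot y_a$ | $\dot y_b$ | $\dot y_{\mathsf o}$ | $\dot y_{\mathsf n}$ |
|---|---|---|---|---|---|---|
| I | $b,\mathsf n$ | $1,1$ | $-2$ | $0$ | $-2$ | $0$ |
| II and IV | $b$ | $3$ | $-3$ | $0$ | $-4$ | $-1$ |
| III | $a,b$ | $3,3$ | $0$ | $0$ | $2$ | $2$ |

A *cohort* is the set of firms of one sector with a given cost. The following lemma is proved in Appendix C.

**Lemma 4.2 (The cascade).** *For small $\delta$ and then small $h$, there are dates $t_0<t_1=0<t_2<\cdots\uparrow t_*$, initial distributions of mass at most $2$, and a path that is an equilibrium for every terminal date in $[t_*,t_*+2h]$. Its state stays within $O(h)$ of $\xi^\circ$, and the following hold.*

1. *For $k\ge1$, the stage $J_k=[t_k,t_{k+1})$ consists of phases I–IV, of lengths $h_k\{(45,209,225,61)+O(\delta)\}$. Here $h_1=h$ and $h_{k+1}/h_k=\frac14+O(\delta)$. The stage $J_0$ consists of phases III and IV, of lengths comparable to $h_0:=4h$. No firm defaults after $t_*$.*

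2. *Each sector has a core cohort of cost $\frac12+O(h)$, which never defaults. Sectors 1 and 2 have no other firms. Sectors 3 and 4 have one further cohort for each plateau of the nonincreasing function $y_i$, with cost $y_i-1$. Sectors 5 and 6 each have one further cohort, of cost $x_i$, and $|y_i-x_i-1|\le Ch_k$ on $J_k$. In sector 5, a mass $1/2$ of this cohort exits at $t_0$.*

3. *For $i=5,6$, let $Y_i(t)\le0$ be the payoff of that cohort from exiting at $t$, minus its optimal payoff. For $k\ge1$, let $G_k$ run from the end of phase I of $J_k$ to $t_{k+2}$. Let $G_0=[t_0,t_2]$ and $G_{-1}=[t_0,t_1]$. For the sector labeled $\mathsf n$ in stage $k$,*
$$
Y_{\mathsf n}(t)\le-d(t)^2/C\quad\text{on }G_k,
$$
*where $d(t)$ is the distance to the ends of $G_k$, or to its right end if $k=-1$. On the first half of $G_0$, $-Y_5(t)$ is comparable to $h(t-t_0)$.*

### 4.3. The response to a surcharge

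*Proof of Theorem 4.1.* Use the economy of Lemma 4.2 on $[t_0,t_*+h]$, so that $c_0=2+t_0$.

Translate an equilibrium for $2+t+\varepsilon$ forward by $\varepsilon$. It becomes an equilibrium for the original carbon price $2+t$, started at $t_0+\varepsilon$. We call it the *perturbed* equilibrium. The symbol $\Delta$ now denotes perturbed minus baseline quantities, and all time intervals are cut off at $t_0+\varepsilon$.

Put $S=\varepsilon+\|\Delta\mathbf P\|_\infty$. The baseline is Lipschitz with a constant independent of $h$, and $T\le Ch$. Proposition 2.4 therefore gives

$$
\|\Delta\mathbf P\|_2\le C\varepsilon h^{1/2},\qquad S\le\|\mathbf P^\varepsilon-\mathbf P^0\|_\infty+C\varepsilon. \tag{10}
$$

By Theorem 3.2, $S\to0$ as $\varepsilon\to0$ for fixed $h$. We may thus assume that $S/h$ is as small as needed.

*Step 1: Surviving masses.* In both equilibria, the core cohorts never default, and every surviving firm employs at least $1/2$ unit of labor. By (7), sectoral employment equals $\mathsf B^{-\top}\mathbf D(\mathbf P)$, so it changes by $O(|\Delta\mathbf P|)$. By Lemma 3.3, each $\Delta m^i_t$ has one sign. With $u_i=\Delta M_i/\Lambda$, it follows that

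$$
|u_i(t)|+|\Delta Q_i(t)|\le C|\Delta\mathbf P(t)|\le CS. \tag{11}
$$

In particular, the perturbed state lies in $\mathcal U$.

*Step 2: The pattern of exits persists.* We establish three facts.

**(A)** If a cohort exits during a baseline phase, every subinterval of that phase of length $C_1S$ contains a date that is optimal for it in both equilibria.

Indeed, the baseline cohort loses mass at rate at least $\Lambda/2$, and its surviving masses in the two equilibria differ by at most $CS$. For large $C_1$, it must also lose mass on the subinterval in the perturbed equilibrium. For the same reason, part of the cohort $x_5$ exits at $t_0+\varepsilon$.

**(B)** For $i=3,4$, the measure $\Delta m^i_t$ is carried by costs with $|y_i(t)-x-1|\le CS$. In particular, $u_a=0$ in phases I, II and IV, except within $O(S)$ of their ends.

To see this, recall that $y_i$ is nonincreasing and $|\Delta y_i|\le CS$. If $y_i(t)-x-1>CS$, the firm is profitable in both equilibria until slightly after $t$. If $y_i(t)-x-1<-CS$, it is unprofitable in both from $t$ on. The last assertion follows because $\dot y_a\le-1$ in those phases.

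**(C)** On $G_k$, except within $C_2S$ of its ends, $u_{\mathsf n}$ is a constant $U_k$. Moreover, $U_{-1}=0$. This holds whenever the adjacent exit phases have length at least $C_1S$.

By (A), there is a date $s$ that is optimal in both equilibria and lies within $C_1S$ of the end of $G_k$ nearest to $t$. For $k=-1$, use the right end. In the perturbed equilibrium, the gain from exiting at $t$ instead of $s$ is at most

$$
-d(t)^2/C+CS\,(d(t)+C_1S).
$$

This is negative when $d(t)>C_2S$, for large $C_2$. On the first half of $G_0$, compare instead with $t_0+\varepsilon$. The gain is then at most $-h\,d(t)/C+Ch\varepsilon+CS\,d(t)$, which is again negative. So neither equilibrium has exits at these dates, and (C) follows.

Let $K$ be the largest index with $h_{K+2}\ge(1+C_1+C_2)S$. Then $S\le h_K\le CS$, and (A)–(C) apply for all $k\le K$.

*Step 3: Linearization and indifference.* Let $\mathsf A^*=\mathsf A(\xi(t_*))$ and $0\le k\le K$. On $J_k$, the firms in $\Delta m^j_t$ satisfy $y_j-x=1+O(h_k)$, by (B) and Lemma 4.2(2). Also, $\mathsf A(\xi(t))=\mathsf A^*+O(h_k)$. Taylor's formula, (8) and (11) give

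$$
\Delta y_i=-\sum_{j=3}^6\mathsf A^*_{ij}u_j+O(h_k|\Delta\mathbf P|)\quad\text{on }J_k. \tag{12}
$$

Put

$$
R_k=S^2+\varepsilon h^{1/2}h_k^{3/2}.
$$

By (10) and the Cauchy–Schwarz inequality, $h_k|\Delta\mathbf P|$ has integral $O(R_k)$ over any interval of length $O(h_k)$.

Let $I$ be a phase of $J_k$ in which sector $i$ exits, or let $I=G_k$ and $i=\mathsf n$ with $k\ge1$. By (A), within $O(S)$ of each end of $I$ there is a date that is optimal for the relevant cohort in both equilibria. Between these two dates, its discounted net profit integrates to zero in both. The difference of the two integrands is

$$
e^{-rt}\big(y_i-x+\tfrac12\Delta y_i\big)\Delta y_i=e^{-rt_*}(1+O(h_k))\,\Delta y_i.
$$

Moving the endpoints by $O(S)$ changes the integral by $O(S^2)$. Hence

$$
\int_I\Delta y_i\,dt=O(R_k). \tag{13}
$$

On $G_0$, the date $t_0+\varepsilon$ is optimal only in the perturbed equilibrium. The same calculation then gives

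$$
\int_{G_0}\Delta y_5\,dt=e^{rt_*}Y_5(t_0+\varepsilon)+O(R_0),\qquad |Y_5(t_0+\varepsilon)|\ge h\varepsilon/C. \tag{14}
$$

*Step 4: The recursion.* Write $\simeq$ for equality up to

$$
C_0\delta h_k(|U_{k-1}|+|U_k|)+CR_k.
$$

Fix a phase $I$ of $J_k$. Consider first the sectors that do not exit in $I$. By (B) and (C), up to $O(S^2)$, the integral $\int_Iu_j$ equals $0$ for $j=a$, $|I|U_{k-1}$ for $j=\mathsf o$, and $|I|U_k$ for $j=\mathsf n$. For the exiting sectors, (12) and (13) give a linear system with matrix $\mathsf A^*_{\mathcal{SS}}$, whose inverse has norm at most $C_0$. All four integrals are therefore bounded by $C_0h_k(|U_{k-1}|+|U_k|)+CR_k$. By (9) and (12),

$$
\int_I\Delta y_i\simeq-v_i\cdot q_I,\qquad q_I:=\sum_{j=3}^6v_j\int_Iu_j\in\mathbb R^2 .
$$

In phases I and III, two sectors with independent vectors $v_i$ exit, so (13) gives $q_I\simeq0$. In phases II and IV, sector $b$ exits, so the second coordinate of $q_I$ is $\simeq0$. The first coordinate does not involve $u_b$ and is $\simeq|I|(2U_{k-1}+U_k)$.

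Let $f_k$ be the total length of phases II and IV in $J_k$, and put $F_k=f_k(2U_{k-1}+U_k)$. Summing over phases gives

$$
\int_{J_k\cap G_k}\Delta y_{\mathsf n}\simeq-F_k,\qquad \int_{J_k}\Delta y_{\mathsf o}\simeq-2F_k .
$$

The sector labeled $\mathsf n$ in stage $k$ is labeled $\mathsf o$ in stage $k+1$. Its integral over $G_k$ is thus $-F_k-2F_{k+1}$, up to the errors of the two stages.

For $1\le k<K$, use (13), divide by $f_k/2$, and recall that $f_{k+1}/f_k=\frac14+O(\delta)$. We obtain

$$
|4U_{k-1}+4U_k+U_{k+1}|\le C_0\delta\big(|U_{k-1}|+|U_k|+|U_{k+1}|\big)+CR_k/h_k. \tag{15}
$$

For $k=0$, (14) and $U_{-1}=0$ give

$$
\varepsilon\le C(|U_0|+|U_1|)+CR_0/h_0. \tag{16}
$$

*Step 5: Iteration.* Choose $\gamma\in(0,1/2)$ with $1/(1+\gamma)<\alpha$, and then $\mu\in(1/2,4^{-\gamma})$. Put $\mathbf U_k=(U_{k-1},U_k)^\top$. Without its error terms, (15) reads

$$
\mathbf U_k=\begin{pmatrix}-1&-1/4\\1&0\end{pmatrix}\mathbf U_{k+1}.
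$$

This matrix has the double eigenvalue $-1/2$, so its norm is less than $\mu$ for a suitable norm on $\mathbb R^2$. Fix $\delta$ so small that $(h_{k+1}/h_k)^\gamma\ge\mu$ and that (15) implies

$$
\|\mathbf U_k\|\le\mu\|\mathbf U_{k+1}\|+CR_k/h_k .
$$

Iterate this inequality, and use (16) and $\|\mathbf U_K\|\le CS$:

$$
\varepsilon\le C\mu^KS+C\sum_{k<K}\mu^k\Big(\frac{S^2}{h_k}+\varepsilon h^{1/2}h_k^{1/2}\Big)\le C\mu^KS+Ch\varepsilon .
$$

The last inequality holds because $\mu^k/h_k$ grows geometrically and $S\le h_K$.

Since $C$ is independent of $h$, we can fix $h$ with $Ch\le1/2$. From here on, constants may depend on $h$. We have $\mu^K\le(h_K/h_0)^\gamma\le CS^\gamma$, and hence $\varepsilon\le CS^{1+\gamma}$. By (10), for small $\varepsilon$,

$$
\|\mathbf P^\varepsilon-\mathbf P^0\|_\infty\ge\varepsilon^{1/(1+\gamma)}/C .
$$

*Step 6: Conclusion.* Inequality (5) now gives the bounds in $L^p$. The constants are absorbed because $1/(1+\gamma)<\alpha$. Lemmas 2.2 and 3.3 give $|\mathbf P^\varepsilon-\mathbf P^0|\le C(\varepsilon+|\mathbf M^\varepsilon-\mathbf M^0|)$, which yields the bound on masses.

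Finally, restricting the Lipschitz function $\mathbf P^\varepsilon-\mathbf P^0$ to $I_\varsigma$ lowers its supremum by at most $C\varsigma^{1/3}$. Thus (6) follows from Theorem 3.2. ∎

Call $\|\mathbf P^\varepsilon-\mathbf P^0\|_\infty/\varepsilon$ the *peak pass-through* of the surcharge $\varepsilon$.

**Corollary 4.3 (Small noise and finitely many cost levels).** *The economy of Theorem 4.1 can be chosen with the following properties.*

1. *Let costs follow $dX_t=\sigma^2(1-X_t)\,dt+\sigma\sqrt{X_t}\,dB_t$ from the same initial distributions. For every small $\sigma>0$, some surcharge has peak pass-through at least $\sigma^{-1/7}$.*
2. *For every large $n$, the constant costs can be rounded to at most $n$ levels per sector so that some surcharge has peak pass-through at least $(3/2)^n$.*

*In both cases, $\|\mathbf P^\varepsilon-\mathbf P^0\|_2\le C\varepsilon$ with $C$ independent of $\sigma$ and $n$.*

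*Proof.* Take $\alpha=17/25$ and $\varepsilon^\alpha=2C\varsigma^{1/3}$ in (6). For small $\varsigma$, the peak pass-through is at least a constant times $\varsigma^{-8/51}$.

In the first case we can take $\varsigma=C\sigma$, and $8/51>1/7$. In the second, merge the cohorts that exit from stage $n-2$ onward, separately in sectors 3 and 4. This moves a mass $O(h_n)$ by $O(h_n)$. For small $\delta$ we can therefore take $\varsigma=C\,15^{-n}$, and $15^{8/51}>3/2$. The last assertion is Proposition 2.4. ∎

## 5. Conclusions

In the open CES economies considered here, uniqueness of prices strengthens to Lipschitz stability in mean square. For noiseless costs and Lipschitz carbon prices, the best general exponent in $L^p$ is $\frac23(1+\frac1p)$, so Lipschitz stability can fail for each $p>2$. Even a linear policy, announced in advance, can turn a small scenario error into a much larger error in peak prices and cumulative defaults.

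The example is a worst case, with a finely tuned initial distribution of costs. We have not determined whether fewer than six sectors suffice, nor the optimal dependence of the peak pass-through on the volatility.

## Appendix A. Proofs of results from Section 2

### A.1. Proof of Lemma 2.2

Homogeneity of (1) gives $\mathbf P\cdot\nabla_{\mathbf P}\widetilde\Pi_i=y_i-P_E\partial_{P_E}\widetilde\Pi_i\ge y_i$. So $\mathbf P\cdot\mathbf s_i$ equals $L_iy_i$ plus the firm's carbon bill, and is at least $\overline\Pi_i\ge0$.

The map $\Phi$ is the gradient of a strictly convex function, so it has at most one zero. Minimize that function over $[\underline P,\overline P]^N$.

Output per unit of labor is at most $b_i^{1/\beta_i}$, and $y_i\le b_i^{1/\beta_i}P_i$. Hence the output of sector $i$ is bounded when $P_i\le1$, whatever the other prices. For small $\underline P$, it follows that $\Phi_i<0$ whenever $P_i=\underline P$. The minimizer therefore lies on no lower face and satisfies $\Phi\le0$.

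This implies $\sum_jP_jD_j(t,P_j)\ge0$. Each summand is bounded above on $[\underline P,\infty)$ and tends to $-\infty$. For large $\overline P$, the minimizer is therefore interior, and it is a zero of $\Phi$.

The components of $\mathbf s_i$ are smooth functions of prices multiplied by $(y_i-x)_+^{1/(\eta_i-1)}y_i^{1-\beta_i}$. Since $\eta_i\le2$, this factor is Lipschitz for bounded $y_i\ge0$ and $x\ge0$.

The shares of sales spent on input $j$ and on carbon are

$$
\omega_{ij}=\frac{b_{ij}}{b_i}\Big(\frac{P_j}{P_i}\Big)^{\beta_i},\qquad
\omega_{iE}=\frac{e_i}{b_i}\Big(\frac{P_E}{P_i}\Big)^{\beta_i}\ge\omega_0>0.
$$

A producing firm has $\sum_j\omega_{ij}\le1-\omega_0$. Hence $|\mathbf s_i|$ is at most a constant times its sales, while $\mathbf P\cdot\mathbf s_i$ is at least $\omega_0$ times its sales. This proves assertion 1. Assertion 2 follows from convexity of $\overline\Pi_i$ and from $\partial_PD_i\le-\lambda$ on the box.

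For assertion 3, let $\mathcal V_i$ be the sales of sector $i$. Market clearing gives $\mathcal V_j=P_jD_j+\sum_i\omega_{ij}\mathcal V_i$. Subtract the equations of the two markets. For each $i$, use the shares from a market in which sector $i$ produces; if it produces in neither, its term vanishes. Summing over $j$ yields

$$
\sum_j|\Delta\mathcal V_j|\le(1-\omega_0)\sum_i|\Delta\mathcal V_i|+C(|\Delta\mathbf P|+|\Delta P_E|).
$$

Total emissions equal $\sum_i\omega_{iE}\mathcal V_i/P_E$, so the assertion follows. ∎

### A.2. Proof of Proposition 2.4

*Existence.* Represent randomized stopping times by their conditional survival probabilities. These are the adapted, right-continuous, nonincreasing processes $\zeta^i$ on $[0,T)$ with values in $[0,1]$. They form a closed, bounded, convex subset of $L^2(\Omega\times[0,T])$, which is therefore weakly compact. For $\mathcal K$-valued price paths, put

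$$
\mathcal L(\mathbf P,\zeta)=\sum_i\int_0^Te^{-rt}\Big\{n_i\mathbb E[\zeta^i_t(\overline\Pi_i-\kappa_i)]-\int_1^{P_i(t)}D_i(t,z)\,dz\Big\}dt .
$$

The minimum over $\mathbf P$ is attained at the clearing price $\mathbf P_\zeta$. As an infimum of continuous affine functions of $\zeta$, it is weakly upper semicontinuous. It thus attains its maximum $\mathcal L^*$ at some $\zeta^*$.

For any $\zeta$ and $a\in(0,1)$, let $\zeta^a=(1-a)\zeta^*+a\zeta$. Then

$$
\mathcal L^*\ge\mathcal L(\mathbf P_{\zeta^a},\zeta^a)\ge(1-a)\mathcal L^*+a\,\mathcal L(\mathbf P_{\zeta^a},\zeta).
$$

By Lemma 2.2, $|\mathbf P_{\zeta^a}-\mathbf P_{\zeta^*}|\le Ca$. Letting $a\downarrow0$ gives $\mathcal L(\mathbf P_{\zeta^*},\zeta)\le\mathcal L^*$. Hence $(\mathbf P_{\zeta^*},\zeta^*)$ is an equilibrium.

*Stability.* Let $\Gamma,\hat\Gamma$ be the total equilibrium payoffs of the firms, and $\mathcal E,\hat{\mathcal E}$ total emissions. Let $\Delta$ denote hatted minus unhatted quantities. Use the stopping times of the first economy in the second. Optimality, convexity of profit and market clearing give

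$$
\hat\Gamma\ge\Gamma+\int_0^Te^{-rt}\big(\mathbf D(t,\mathbf P)\cdot\Delta\mathbf P-\mathcal E\,\Delta P_E\big)dt-CT\varsigma .
$$

Add the symmetric inequality and apply Lemma 2.2(3):

$$
\lambda\int_0^Te^{-rt}|\Delta\mathbf P|^2dt\le C\int_0^Te^{-rt}(|\Delta\mathbf P|+|\Delta P_E|)\,|\Delta P_E|\,dt+CT\varsigma .
$$

Young's inequality completes the proof. ∎

## Appendix B. Proofs of results from Section 3

### B.1. Proof of Lemma 3.3

Suppose that costs $x<x'$ have optimal dates $\tau<\tau'$. The discounted net profit over $(\tau,\tau')$ is then nonnegative for $x'$ and nonpositive for $x$. Since $\kappa_i>0$, the firm $x'$ produces on a subset of positive measure. On that subset the firm $x$ earns strictly more, and elsewhere it earns at least as much. This is a contradiction.

The survivors are therefore always the cheapest firms, and any two survivor measures are ordered. ∎

### B.2. Proof of Proposition 3.4

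Let $\varepsilon=\|P_E-\hat P_E\|_\infty$. Index firms by their rank $q\in(0,n_1)$, with nondecreasing cost $x(q)$. By Lemma 3.3, the date $\tau(q)=\inf\{t:M(t)\le q\}\wedge T$ is optimal for almost every rank. The same holds in the second equilibrium.

Suppose that $M(t)-\hat M(t)=2a>0$ at some date $t$. Choose ranks $q_1<q_2$ between these masses, outside the exceptional sets, with $q_2-q_1\ge a$. On the nonempty interval $I=(\hat\tau(q_1),\tau(q_2))$, all ranks in $(q_1,q_2)$ survive in the first equilibrium and have exited in the second.

Let $x=x(q_2)$, and let $\langle\cdot\rangle$ be the discounted average over $I$. Optimality and $x(q_1)\le x$ give

$$
\langle\overline\Pi(\hat P,\hat P_E,x)\rangle\le\kappa\le\langle\overline\Pi(P,P_E,x)\rangle .
$$

Put $s=\mathbf s(P,P_E,x)\ge0$. By Lemma 2.2(1), $\langle s\rangle\ge\kappa/\overline P$.

Almost everywhere on $I$, the excess supply of the second market at the price $P$ is at most $-as+C\varepsilon$. Its slope lies between $\lambda$ and $C$, so $\hat P-P\ge as/C-C\varepsilon$. Convexity of profit now yields

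$$
0\ge\langle s(\hat P-P)\rangle-C\varepsilon\ge a\langle s\rangle^2/C-C\varepsilon .
$$

Thus $a\le C\varepsilon$. By symmetry $|M-\hat M|\le C\varepsilon$, and Lemma 2.2 gives the claim. ∎

## Appendix C. Proof of Lemma 4.2

Start from $\xi^\circ$ at $t_1=0$, with $h_1=h$, $x_5=1-720h$ and $x_6=1$. For $i=5,6$, put $w_i=y_i-x_i-1$ and define $Y_i$ by

$$
\dot Y_i=e^{-rt}(w_i+w_i^2/2),\qquad Y_5(0)=-(720h)^2/6,\qquad Y_6(0)=0.
$$

Up to a constant, $Y_i(t)$ is the payoff from exiting at $t$. We construct the stages so that, at $t_k$,

$$
w_{\mathsf o}=720h_k,\qquad Y_{\mathsf o}=-e^{-rt_k}w_{\mathsf o}^2/6,\qquad w_{\mathsf n}=Y_{\mathsf n}=0. \tag{17}
$$

This holds for $k=1$.

*Step 1: The limiting stage.* Measure time and $w$ in units of $h_k$, and $Y$ in units of $e^{-rt_k}h_k^2$. Use the tabulated slopes of Section 4.2 and the equation $\dot Y=w$. The values at the ends of the phases are:

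| | Start | I | II | III | IV |
|---|---|---|---|---|---|
| Length | | $45$ | $209$ | $225$ | $61$ |
| $w_{\mathsf o}$ | $720$ | $630$ | $-206$ | $244$ | $0$ |
| $w_{\mathsf n}$ | $0$ | $0$ | $-209$ | $241$ | $180$ |
| $Y_{\mathsf o}$ | $-86400$ | $-56025$ | $-11717$ | $-7442$ | $0$ |
| $Y_{\mathsf n}$ | $0$ | $0$ | $-21840.5$ | $-18240.5$ | $-5400$ |

The terminal values satisfy

$$
w_{\mathsf o}=0,\qquad Y_{\mathsf n}+w_{\mathsf n}^2/6=0,\qquad Y_{\mathsf o}=0. \tag{18}
$$

This is (17) with the labels exchanged and the scale divided by four.

The only interior local maximum of $Y_{\mathsf o}$ lies in phase II and equals $-6412.5$. After phase I, $Y_{\mathsf n}$ decreases and then increases to $-5400$. Thus $Y_{\mathsf o}<0$ before the end of the stage, and $Y_{\mathsf n}<0$ after phase I. Where they meet zero, their second derivatives are $-4$ and $-1$, respectively.

*Step 2: Nondegeneracy.* Fix the length of phase I and regard (18) as equations for the other lengths $l_2,l_3,l_4$.

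The terminal pair $(w_{\mathsf o},w_{\mathsf n})$ is an affine function of $(l_2+l_4,l_3)$ with determinant $-6$. Transferring time from phase II to phase IV leaves this pair unchanged and raises $Y_{\mathsf n}$ at rate $3l_3$. So the terminal values $(w_{\mathsf o},w_{\mathsf n},Y_{\mathsf n})$ are local coordinates.

In every phase, $\dot w_{\mathsf o}-2\dot w_{\mathsf n}=-2$. Hence

$$
Y_{\mathsf o}-2Y_{\mathsf n}+\tfrac14(w_{\mathsf o}-2w_{\mathsf n})^2=43200
$$

throughout the stage. On the curve where the first two equations of (18) hold, $Y_{\mathsf o}=43200-\frac43w_{\mathsf n}^2$. This has a simple zero at $w_{\mathsf n}=180$. The Jacobian $\mathsf J$ of (18) is therefore invertible.

*Step 3: The exact stages.* Let $h$ be small and suppose that the state stays in $\mathcal U$. The exact rescaled terminal conditions form a continuous map $\Psi(l_2,l_3,l_4)$ that is within $O(\delta)$ of the left sides of (18). Hence $l\mapsto l-\mathsf J^{-1}\Psi(l)$ maps a ball of radius $O(\delta)$ around $(209,225,61)$ into itself. Brouwer's theorem provides lengths for which (17) holds at $t_{k+1}$, with $h_{k+1}/h_k=\frac14+O(\delta)$.

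The sign properties of Step 1 persist, with uniform quadratic bounds. Indeed, slopes and lengths change by $O(\delta)$, while $Y_i=w_i=0$ holds exactly at the contact points.

The stages have total length $O(h)$ and the state moves at bounded speed. For small $h$ it therefore stays in $\mathcal U$, and the induction continues indefinitely. At $t_*=\lim t_k$ we have $w_i=Y_i=0$. Continue for a time $2h$ without exits. During that time the margins of sectors 3–6 decrease, so $Y_5,Y_6<0$.

*Step 4: The initial stage.* Use the even labels. From $t_1=0$, run phase IV backward for a time $720h$, and then run phase III backward. Take $120h$ as the unit. After a backward time $s$ in phase III, the limiting payoffs are

$$
Y_5=s^2-12s-60,\qquad Y_6=s^2-24s-72 .
$$

So $Y_5$ first reaches zero at $s=6+\sqrt{96}$, with nonzero slope. Meanwhile $Y_6$ stays negative, apart from its quadratic contact at $t_1$. These properties persist for small $\delta$ and $h$.

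Let $t_0$ be the corresponding exact zero of $Y_5$. The first half of $G_0$ lies inside this phase III, so $-Y_5(t)$ is comparable to $h(t-t_0)$ there.

*Step 5: Verification.* Let the initial population of sector $i$ consist of the firms removed during its exit phases, together with a core of mass $M_i(t_*)$ and cost $Q_i(t_*)/M_i(t_*)$. In sector 5, add a mass $1/2$ of cost $x_5$ that exits at $t_0$.

This population generates the constructed state, and all its surviving firms produce. Markets therefore clear by (7). It remains to check that exits are optimal.

- Core firms always earn more than their coupon.
- Every other firm of sector 3 or 4 has nonnegative net profit before its plateau and nonpositive net profit after it.
- Every other firm of sector 5 or 6 exits where $Y_i=0$, and $Y_i\le0$ everywhere.

The path is thus an equilibrium, and assertions 1–3 follow from Steps 3 and 4. ∎
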